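\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hC}{\widehat{C}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator*{\median}{median}

\begin{document}

\title{Optimal one-pass algorithms for skewed matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kutzkov gave two deterministic streaming algorithms for the heavy entries of a product $C=AB$ of $n\times n$ matrices. Let $\|C\|_{E^k1}$ be the total absolute weight outside the $k$ heaviest entries. For nonnegative inputs he estimates every entry within $\|C\|_{E^k1}/(b-k)$ in one pass, space $O(n+b)$ and time $\tO(n^2+nb)$. For real inputs he finds $b$ entries that each exceed $\|C\|_{E^b1}$ in two passes, space $\tO(n+b^2)$ and time $\tO(n^2+nb^2)$.

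We improve both results with deterministic algorithms. Let $b=n^{1+\beta}$ and fix $\eta>0$. For nonnegative inputs we keep the guarantee, the single pass and the space, and reduce the time from $n^{2+\beta}$ to $O(n^{2+\beta^2/4+\eta})$. For real inputs we locate the heavy entries in this same time, in one pass and space $\tO(n+b^{1+\eta})$. A second pass gives their exact weights in time $O(n^2+nb)$.

More generally, with space $n^{1+\sigma}$, $\beta\le\sigma\le1$, our one-pass algorithms have time exponent $1-\sigma+\omega(1,\sigma,\beta)$, up to an arbitrarily small loss. We prove that on the real RAM this exponent is optimal for every $\sigma$, even among randomized algorithms.
\end{abstract}

\section{Introduction}

The known bounds for dense matrix multiplication have recently improved a great deal. The exponent $\omega$ is at most $9/4$~\cite{openai}, and the proof extends to rectangular products~\cite{avdbz,uznanski}. Products with few nonzero entries are also well understood. Abboud et al.~\cite{abfk} reduce a product with $n^{1+\beta}$ nonzero entries to dense products with exponent $\omega(1,1,\beta)$. Their reduction is randomized in general and deterministic for nonnegative inputs. After work of K\"unnemann~\cite{kunnemann} and Bennett et al.~\cite{bggw}, Graia~\cite{graia} reached the same exponent deterministically over every ring. These results require the product to be exactly sparse, and they are stated for algorithms that hold the input in memory.

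\medskip\noindent{\bf Approximate matrix multiplication.}
A product is often only skewed: it has a few heavy entries and a long tail of light ones. Pagh~\cite{pagh} finds $b$ heavy entries by a randomized one-pass algorithm in time $\tO(n^2+nb)$ and space $\tO(n+b)$. Bringmann, Fischer and Nakos~\cite{bfn} improve his time exponent to $\omega(1,1,\beta)$ for $b=n^{1+\beta}$. Their algorithm is also randomized, and it returns to the input after an initial measurement.

Kutzkov~\cite{kutzkov} gave deterministic streaming algorithms. His Theorem~1 treats nonnegative inputs. It rests on a summary of $b$ entries that estimates every entry of $C=AB$ within $\|C\|_{E^k1}/(b-k)$, computed in one pass, space $O(n+b)$ and time $O(nb+n^2\log n)$. His Theorem~2 treats real inputs. If each of the $b$ heaviest entries exceeds $\|C\|_{E^b1}$ in absolute value, it computes them in two passes, space $\tO(n+b^2)$ and time $\tO(n^2+nb^2)$.

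\medskip\noindent{\bf Our contribution.}
Let $b=n^{1+\beta}$ with $0\le\beta\le1$, and let $\eta>0$ be any constant.
\begin{itemize}
\item For nonnegative inputs we compute a summary with Kutzkov's guarantee, deterministically, in one pass and space $O(n+b)$, in time $O(n^{2+\beta^2/4+\eta})$ (Theorem~\ref{thm:nonneg}). For $b=n^{3/2}$ the exponent falls from $2.5$ to $2.0625+\eta$. For $\beta\le1/2$, space $O(n^{1/(1-\beta)})$ suffices for time $O(n^{2+\eta})$.

\item For real inputs we deterministically compute a matrix $\hC$ with $\|C-\hC\|_{E1}\le(1+\varepsilon)\|C\|_{E^b1}$ in which no entry is off by more than $\varepsilon\|C\|_{E^b1}$ (Theorem~\ref{thm:real}). For constant $\varepsilon$ this takes one pass, space $\tO(n+b^{1+\eta})$ and time $O(n^{2+\beta^2/4+\eta})$. As a consequence, the two-pass problem of Kutzkov's Theorem~2 is solved in this space and in time $O(n^{2+\eta}+nb)$.

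\item With space $n^{1+\sigma}$ both one-pass algorithms have exponent $1-\sigma+\omega(1,\sigma,\beta)$, up to $\eta$. We prove a matching unconditional lower bound on the real RAM (Theorem~\ref{thm:lower}). This determines the one-pass trade-off between time and space in terms of the exponents of dense multiplication.
\end{itemize}

The recent bounds on dense multiplication are used only to evaluate $\omega(1,\sigma,\beta)$. The three theorems do not depend on them. The hidden factors are large, and we make no claim about practical performance.

\section{Preliminaries}

\subsection{Definitions}

{\bf Linear algebra.}
We follow the notation of~\cite{kutzkov}. Thus $[n]=\{0,\dots,n-1\}$, an \emph{entry} is a position in a matrix, and its \emph{weight} is the number stored there. We write $\|C\|_{Ep}$ for the entrywise $p$-norm and $\|C\|_{E\infty}$ for the largest absolute weight. The sum of all absolute weights except the $k$ largest is $\|C\|_{E^k1}$. By padding with zeros we assume $n=2^L$ with $L\ge2$. Logarithms are binary, and $\tO$ hides factors polynomial in $L$.

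The \emph{rank} of a bilinear map is the least number of products, each of a linear form in the first argument and a linear form in the second, whose span contains all coordinates of the map. Let $\rk(x,y,z)$ be the rank of multiplying a real $x\times y$ matrix by a real $y\times z$ matrix, and put
\[
\omega(a_1,a_2,a_3)=\inf_{m\ge2}\ \log_m\rk(\lceil m^{a_1}\rceil,\lceil m^{a_2}\rceil,\lceil m^{a_3}\rceil).
\]
The infimum is also the limit as $m\to\infty$, and $\omega$ is symmetric, monotone and convex~\cite{lotti}. For $a_1\ge a_2\ge a_3>0$, Uzna\'nski~\cite{uznanski} and Amanov, van den Berg and Zuiddam~\cite{avdbz} prove
\begin{equation}\label{eq:omega}
\omega(a_1,a_2,a_3)\le
\begin{cases}
a_1+a_2&\text{if }a_3\le a_1a_2/(a_1+a_2),\\
(a_1a_2+a_1a_3+a_2a_3)^2/(4a_1a_2a_3)&\text{otherwise.}
\end{cases}
\end{equation}
In particular $\omega(1,\beta,\beta)\le1+\beta+\beta^2/4$ for $0\le\beta\le1$.

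\medskip\noindent{\bf Data streaming.}
We use the real RAM. A cell holds a real number or an integer of $O(\log n)$ bits. Reals can be added, subtracted, multiplied, divided and compared in one step, but there is no operation that rounds a real to an integer. Space is counted in cells. In a \emph{pass} the algorithm sees the pairs $(A_{*,i},B_{i,*})$ for $i=0,\dots,n-1$ in order. It can read a pair until it asks for the next one. Sparse matrices are stored as lists of their nonzero entries.

\subsection{The column row method in batches}

Both algorithms read $y$ pairs at a time. Such a \emph{batch} consists of an $n\times y$ matrix $A'$ and a $y\times n$ matrix $B'$, and $C$ is the sum of the $\lceil n/y\rceil$ products $A'B'$. We never form $A'B'$. We only multiply matrices obtained from $A'$ and $B'$ by selecting or adding rows and columns.

Let $M(y,b)\ge ny+b$ be a bound on the time needed to multiply an $x\times y$ matrix by a $y\times z$ matrix in space $O(ny+b)$, for all $x,z\le n$ with $xz\le b$. A product with $x,z\le n$ and $xz\le Fb$, $F\ge1$, can be cut into $O(F)$ such products. Trivially $M(1,b)=O(n+b)$. The next bound is standard.

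\begin{lemma}\label{lem:M}
Fix $\eta>0$. If $y=n^\sigma$ and $\max(b,n)=n^{1+\beta}$ with $\sigma,\beta\in[0,1]$, then we may take $M(y,b)=O(n^{\omega(1,\sigma,\beta)+\eta})$.
\end{lemma}
\begin{proof}
Choose $a,c\in[\beta,1]$ with $a+c=1+\beta$, $x\le n^a$ and $z\le n^c$. The triple $(a,\sigma,c)$ is a convex combination of $(1,\sigma,\beta)$ and $(\beta,\sigma,1)$, so $\omega(a,\sigma,c)\le\omega(1,\sigma,\beta)$. Round $a,\sigma,c$ down to a sufficiently fine grid that depends only on $\eta$, and fix a nearly optimal recursive bilinear algorithm for each grid point. The product splits into $O(n^{\eta/2})$ blocks, of dimensions at most $n^a,n^\sigma,n^c$, to which one of these algorithms applies. Each block takes time $O(n^{\omega(1,\sigma,\beta)+\eta/2})$. If the recursion is run depth first, the sizes of the operands decrease geometrically and the space is $O(ny+b)$.
\end{proof}

\section{An algorithm for nonnegative matrix products}

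For $b\le n$ Kutzkov's algorithm already runs in time $\tO(n^2)$. In this section we therefore assume $n\le b\le n^2$.

\subsection{Intuition and key lemma}

The algorithm of Misra and Gries~\cite{misra} is accurate because the weight it discards is spread over many entries. Call a matrix $E$ \emph{$b$-flat} if it is nonnegative and $b\|E\|_{E\infty}\le\|E\|_{E1}$.

For a nonnegative matrix $Y$, let $\mu$ be its $(b+1)$st largest weight, or $0$ if there is none. Let $\textsc{Reduce}_b(Y)$ be the matrix with weights $\max(0,Y_{ij}-\mu)$. It has at most $b$ nonzero entries. The part that was removed has all weights at most $\mu$ and total weight at least $b\mu$, so it is $b$-flat.

The following lemma restates the tail bound and the mergeability of such summaries~\cite{mergeable,bics}.

\begin{lemma}\label{lem:flat}
A sum of $b$-flat matrices is $b$-flat. If $\hC\ge0$ and $C-\hC$ is $b$-flat, then for all $0\le k<b$,
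\[
\|C-\hC\|_{E\infty}\le\frac{\|C\|_{E^k1}}{b-k}
\qquad\text{and}\qquad
\|C-\hC\|_{E1}\le\frac{b\,\|C\|_{E^k1}}{b-k}.
\]
\end{lemma}
\begin{proof}
On nonnegative matrices the total weight is additive and the largest weight is subadditive. This gives the first claim. Let $E=C-\hC$ and $\Delta=\|E\|_{E\infty}$. Since $0\le E\le C$, we have $b\Delta\le\|E\|_{E1}\le k\Delta+\|C\|_{E^k1}$. Both bounds follow.
\end{proof}

It is thus enough to find, for each batch, a sparse $X\ge0$ such that $A'B'-X$ is $b$-flat. We start from the row sums of $A'B'$ and double the number of columns $L$ times. In each step we must divide every recorded weight between two halves. To do so we hash the columns into buckets and measure the buckets by a rectangular product.

The difficulty is to find hash functions that work for \emph{every} recorded entry, although the light entries that disturb the measurements are unknown. Nonnegativity helps in two ways. The total disturbance is observable up to an additive term that does not depend on the hash function, so we can minimize it greedily. Moreover, a small bucket sum certifies that a particular entry has been measured well.

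Several ingredients are known. Search over dyadic intervals is used in~\cite{countmin}. Refining a coarser product and grouping rows by the number of buckets they need are ideas from the exact algorithm of~\cite{abfk}, and~\cite{bfn} also gives each column its own budget. Greedy construction of a hash function from small pieces appears in~\cite{chanlew,fkp}.

\subsection{The algorithm}

Put $\gamma=1/L$ and $K=3b$. The pieces of our hash functions come from a standard small-bias family~\cite{naor}.

\begin{lemma}\label{lem:bits}
There is a list $\mathcal G$ of $\poly(L)$ maps $g:[n]\to\{0,1\}$, computable in time $\poly(L)$, such that any $j\ne j'$ satisfy $g(j)=g(j')$ for at most a $(1+\gamma)/2$ fraction of the maps.
\end{lemma}
\begin{proof}
Let $p$ range over the first $L^2$ primes, let $m$ be the bit length of the largest one, and let $v$ range over $\{0,1\}^m$. Let $g_{p,v}(j)$ be the inner product modulo $2$ of $v$ with the binary representation of $j\bmod p$. Fewer than $L$ primes divide $j-j'$. For every other prime, exactly half of the vectors $v$ separate $j$ from $j'$. The fraction is therefore at most $\gamma+(1-\gamma)/2$.
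\end{proof}

Fix a batch. For $0\le\ell\le L$, divide $[n]$ into $2^\ell$ intervals of equal length, and obtain $B^{(\ell)}$ from $B'$ by adding the columns in each interval. Put $D^{(\ell)}=A'B^{(\ell)}$. Then $D^{(0)}$ is the vector of row sums of $A'B'$, and $D^{(L)}=A'B'$. All the $D^{(\ell)}$ have the same row sums.

The routine \textsc{Split} passes from $D=D^{(\ell)}$ to $D^{(\ell+1)}$. Let $D_0$ and $D_1$ consist of the even and the odd columns of $D^{(\ell+1)}$, so that $D=D_0+D_1$. The routine receives a matrix $X$ with at most $K$ nonzero entries and a number $\theta\ge0$ such that
\begin{equation}\label{eq:pre}
0\le X\le D,\qquad\|D-X\|_{E\infty}\le\theta,\qquad\|D-X\|_{E1}\le K\theta.
\end{equation}
Let $S$ be the set of nonzero entries of $X$, let $\mathbf 1_S$ be its indicator matrix, and define
\[
W=\mathbf 1_S+\frac{D-X}{\gamma\theta}.
\]
If $\theta=0$, then $D=X$ and we omit the second term. The matrix $W$ is nonnegative. We do not know its weights, but we know its row sums $w_i$, and~\eqref{eq:pre} gives
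\begin{equation}\label{eq:budget}
\textstyle\sum_i w_i\le K(L+1).
\end{equation}
For a map $h$ on the columns and a matrix $Z$, the \emph{bucket sum} of the entry $(i,j)$ is
\[
Z^h_{ij}=\sum_{j':\,h(j')=h(j)}Z_{ij'}.
\]
We write $(h,g)$ for the map $j\mapsto(h(j),g(j))$. Figure~\ref{fig:nonneg} gives the algorithm.

\begin{figure}[t]
\textbf{function} \textsc{BatchSummary}$(A,B,b,y)$
\begin{algorithmic}[1]
\STATE $\hC:=0$
\FOR{each batch $(A',B')$}
\STATE $X:=D^{(0)}$
\FOR{$\ell=0,\dots,L-1$}
\STATE $\theta:=(1+\gamma)^\ell\,(\|D^{(0)}\|_{E1}-\|X\|_{E1})/K$
\STATE $X:=\textsc{Reduce}_K(\textsc{Split}(\ell,X,\theta))$
\ENDFOR
\STATE $\hC:=\textsc{Reduce}_b(\hC+X)$
\ENDFOR
\STATE return $\hC$
\end{algorithmic}
\bigskip
\textbf{function} \textsc{Split}$(\ell,X,\theta)$
\begin{algorithmic}[1]
\STATE $Y:=$ the $n\times2^{\ell+1}$ zero matrix
\FOR{each power of two $s$ with $1\le s\le2K(L+1)$}
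\STATE $P:=\{(i,j)\in S: s/2<w_i\le s\}$
\WHILE{$P\ne\emptyset$}
\IF{$8s\ge n$}
\STATE $h:=$ the identity
\ELSE
\STATE $h:=$ a constant map
\STATE repeat $\log(8s)$ times: $h:=(h,g)$, where $g\in\mathcal G$ minimizes $\sum_{(i,j)\in P}W^{(h,g)}_{ij}$
\ENDIF
\FOR{each $(i,j)\in P$ that passes the test $D^h_{ij}\le X_{ij}+(1+\gamma)\theta$}
\STATE $Y_{i,2j+c}:=\max\bigl(0,\,X_{ij}-(D_{1-c})^h_{ij}\bigr)$ for $c=0,1$
\STATE remove $(i,j)$ from $P$
\ENDFOR
\ENDWHILE
\ENDFOR
\STATE return $Y$
\end{algorithmic}
\caption{The algorithm for nonnegative inputs. The matrices $D$, $D_0$, $D_1$ and $W$ are accessed only through row sums and bucket sums.}\label{fig:nonneg}
\end{figure}

\medskip\noindent{\bf Correctness.}

\begin{lemma}\label{lem:split}
Assume~\eqref{eq:pre}. Every iteration of the while loop of \textsc{Split} removes more than half of $P$. The returned matrix satisfies
\[
0\le Y\le D^{(\ell+1)},\qquad\|D^{(\ell+1)}-Y\|_{E\infty}\le(1+\gamma)\theta,\qquad\|Y\|_{E1}\le\|X\|_{E1}.
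\]
\end{lemma}
\begin{proof}
Call $W^h_{ij}-W_{ij}$ the \emph{noise} of $(i,j)$, and let
\[
N(h)=\sum_{(i,j)\in P}\ \sum_{j'\ne j:\,h(j')=h(j)}W_{ij'}
\]
be the total noise on $P$. The identity has $N(h)=0$.

Suppose $8s<n$. A constant map has $N(h)\le s|P|$. Since $W\ge0$, Lemma~\ref{lem:bits} shows that the average of $N((h,g))$ over $g\in\mathcal G$ is at most $\frac{1+\gamma}2N(h)$. The quantity minimized by the algorithm is $N((h,g))+\sum_{(i,j)\in P}W_{ij}$. The second term does not depend on $g$, so the chosen $g$ also minimizes $N((h,g))$. After $\log(8s)<L$ steps,
\[
N(h)\le s|P|\cdot\frac{(1+\gamma)^L}{8s}\le\frac{3|P|}8.
\]
In both cases more than half of the entries in $P$ have noise below $1$.

Let $(i,j)$ be such an entry. Its bucket contains no other entry of $S$, since each of these has weight at least $1$ in $W$. The other entries of the bucket therefore have total weight at most $\gamma\theta$ in $D$. As $D_{ij}\le X_{ij}+\theta$, the entry passes the test. This proves the first claim. A row that meets $S$ has $1\le w_i\le K(L+1)$, so every entry of $S$ is placed in $P$ for exactly one $s$ and eventually passes the test.

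Now let $(i,j)\in S$ pass the test with the map $h$, and put $U_c=(D_c)^h_{ij}$. Then $U_c\ge(D_c)_{ij}\ge0$ and $U_0+U_1=D^h_{ij}\ge X_{ij}$. We have
\[
X_{ij}-U_{1-c}\le D_{ij}-(D_{1-c})_{ij}=(D_c)_{ij},
\]
so $0\le Y_{i,2j+c}\le(D_c)_{ij}$. By the test,
\[
(D_c)_{ij}-Y_{i,2j+c}\le U_c+U_{1-c}-X_{ij}\le(1+\gamma)\theta.
\]
Each of the two new weights is at most $X_{ij}$. If both are positive, their sum is $2X_{ij}-U_0-U_1\le X_{ij}$. Hence $\|Y\|_{E1}\le\|X\|_{E1}$. Finally, for $(i,j)\notin S$ both new weights are $0$, and $(D_c)_{ij}\le D_{ij}\le\theta$.
\end{proof}

\begin{lemma}\label{lem:batch}
At the end of each batch, $X\ge0$ has at most $K$ nonzero entries and $A'B'-X$ is $b$-flat.
\end{lemma}
\begin{proof}
Let $X_\ell$ be the value of $X$ after $\ell$ steps. Put $E_\ell=D^{(\ell)}-X_\ell$ and $\theta_\ell=(1+\gamma)^\ell\|E_\ell\|_{E1}/K$. We show by induction that $X_\ell\ge0$, $E_\ell\ge0$ and $\|E_\ell\|_{E\infty}\le\theta_\ell$. For $\ell=0$ we have $E_0=0$, and $X_0$ has at most $n\le K$ nonzero entries.

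If the claim holds for $\ell$, then the algorithm sets $\theta=\theta_\ell$ and~\eqref{eq:pre} holds. Let $\mu$ be the amount subtracted by $\textsc{Reduce}_K$. By Lemma~\ref{lem:split}, $X_{\ell+1}$ and $E_{\ell+1}$ are nonnegative and
\[
\|E_{\ell+1}\|_{E\infty}\le(1+\gamma)\theta_\ell+\mu,\qquad
\|E_{\ell+1}\|_{E1}\ge\|E_\ell\|_{E1}+K\mu.
\]
The second inequality gives $\theta_{\ell+1}\ge(1+\gamma)\theta_\ell+\mu$, which completes the induction. Since $(1+\gamma)^L\le3$ and $K=3b$, we have $\theta_L\le\|E_L\|_{E1}/b$.
\end{proof}

\noindent{\bf Running time.}

\begin{lemma}\label{lem:time}
A batch is processed in time $\tO(M(y,b))$ and space $O(ny+b)$.
\end{lemma}
\begin{proof}
Fix $\ell$ and $s$. By~\eqref{eq:budget}, $P$ meets $O(bL/s)$ rows. Every map $h$ tried by the algorithm has at most $q=\min(8s,n)\le b$ values.

To obtain $D^h_{ij}$ for all $(i,j)\in P$, add the columns of $B^{(\ell)}$ that have the same value under $h$. This takes time $O(ny)$ and gives a matrix with at most $q$ columns. Multiply the relevant rows of $A'$ by this matrix in groups of $\lfloor b/q\rfloor$ rows. There are $O(L)$ groups, and each takes time $M(y,b)$. From each result we keep only the sums that belong to $P$. The matrices $D_0$ and $D_1$ are treated in the same way. The bucket sums of the sparse matrices $X$ and $\mathbf 1_S$ are found by sorting, and those of $W$ follow by linearity. So one map costs time $\tO(M(y,b))$ and reusable space $O(ny+b)$.

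There are $L$ values of $\ell$ and $O(L)$ values of $s$. For each pair the while loop has $O(L)$ iterations by Lemma~\ref{lem:split}, and an iteration tries $O(L|\mathcal G|)$ maps. This is $\poly(L)$ maps in total. The remaining work consists of adding columns, sorting and selection, and takes time $\tO(ny+b)$. The matrices $X$, $Y$ and $\hC$ always have $O(b)$ nonzero entries.
\end{proof}

\subsection{Analysis of the approximation guarantee}

\begin{theorem}\label{thm:nonneg}
Let $A,B$ be nonnegative $n\times n$ matrices, $C=AB$, $n\le b\le n^2$ and $1\le y\le n$. A deterministic algorithm computes, in one pass, time $\tO(\frac ny M(y,b))$ and space $O(ny+b)$, a nonnegative matrix $\hC$ with at most $b$ nonzero entries such that
\[
0\le C_{ij}-\hC_{ij}\le\frac{\|C\|_{E^k1}}{b-k}\qquad\text{for all $i,j\in[n]$ and all }0\le k<b.
\]
If $k\ge1$, $\varepsilon>0$ and $b\ge k+k/\varepsilon$, then also $\|C-\hC\|_{Ep}\le(1+\varepsilon)^{1/p}(\varepsilon/k)^{1-1/p}\|C\|_{E^k1}$ for all $p\ge1$.
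\end{theorem}
\begin{proof}
The matrix $C-\hC$ is the sum of the matrices $A'B'-X$ and of the parts removed by $\textsc{Reduce}_b$. All of them are $b$-flat, the former by Lemma~\ref{lem:batch}. Lemma~\ref{lem:flat} gives the bound for each entry. The bound in the $p$-norm follows from the two inequalities of that lemma and $\|E\|_{Ep}^p\le\|E\|_{E1}\|E\|_{E\infty}^{p-1}$. Time and space follow from Lemma~\ref{lem:time}.
\end{proof}

\begin{corollary}\label{cor:nonneg}
Let $b=n^{1+\beta}$, $0\le\beta\le\sigma\le1$, and fix $\eta>0$. The summary of Theorem~\ref{thm:nonneg} can be computed in one pass, space $O(n^{1+\sigma})$ and time $O(n^{1-\sigma+\omega(1,\sigma,\beta)+\eta})$. In particular it can be computed
\begin{enumerate}
\item in space $O(b)$ and time $O(n^{2+\beta^2/4+\eta})$;
\item in space $O(n^{1/(1-\beta)})$ and time $O(n^{2+\eta})$, if $\beta\le1/2$.
\end{enumerate}
\end{corollary}
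\begin{proof}
Take $y=\lceil n^\sigma\rceil$ and use Lemma~\ref{lem:M}. The special cases are $\sigma=\beta$ and $\sigma=\beta/(1-\beta)$. In the second case $\beta=\sigma/(1+\sigma)$, so $\omega(1,\sigma,\beta)=1+\sigma$ by~\eqref{eq:omega}.
\end{proof}

\subsection{Comparison to previous work}

Part~1 of Corollary~\ref{cor:nonneg} has the guarantee, the space and the single pass of Theorem~1 in~\cite{kutzkov}. It is polynomially faster for every fixed $\beta>0$, and also faster than Pagh's randomized algorithm. A gain remains if only square multiplication is used, since $\omega(1,\beta,\beta)\le1-\beta+\beta\omega$ gives the exponent $2+(\omega-2)\beta$.

To our knowledge the result is new even without a bound on space. For $\sigma=1$ it has the exponent that~\cite{abfk,graia} obtain deterministically for exactly sparse products, and that~\cite{bfn} obtains with randomization for products with a tail. The randomized algorithms~\cite{pagh,bfn} allow negative inputs, and their error depends on the $2$-norm of the tail, which can be a much stronger guarantee.

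It is essential that our measurements depend on the data. In the spirit of Ganguly's lower bound~\cite{ganguly}, suppose a fixed linear sketch determines every nonnegative $C$ within $\|C\|_{E1}/b$ in each entry. The positive and negative parts of a matrix $Z$ in its kernel have the same sketch, so
\[
\|Z\|_{E\infty}\le\|Z\|_{E1}/b\le n\|Z\|_{E2}/b.
\]
Let $\Pi$ be the orthogonal projection onto the kernel. Applying the inequality to the columns of $\Pi$ shows that each diagonal element of $\Pi$ is at most $n^2/b^2$. Hence the kernel has dimension at most $n^4/b^2$. For $b\ge2n$ the sketch must therefore store at least $3n^2/4$ numbers.

\section{An algorithm for arbitrary real-valued matrices}

When weights can be negative, different batches may cancel, and we use a fixed linear sketch. For maps $h:[n]\to[q]$ and $g:[n]\to[q']$, the \emph{table} of an $n\times n$ matrix $R$ is the $q\times q'$ matrix
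\[
T_{h,g}(R)_{a,c}=\sum_{i:\,h(i)=a}\ \sum_{j:\,g(j)=c}R_{ij}.
\]
The table of $A'B'$ is a single rectangular product: add the rows of $A'$ according to $h$, add the columns of $B'$ according to $g$, and multiply.

Like Graia~\cite{graia}, we keep tables with roughly $b/s$ rows and $s$ columns for each power of two $s$. His decoder relies on most columns of the residual becoming exactly zero, which fails when there is a tail. Ours lets the rows compete for a limited number of places at each scale $s$. The use of medians over an expander follows~\cite{indykruzic}, and the final halving scheme follows~\cite{poratstrauss}.

Fix $\eta>0$. In this section the degrees of the polynomials $\poly(\cdot)$ may depend on $\eta$. We use the expanders of Guruswami, Umans and Vadhan~\cite{guv} in the following form. For $k\le n$ and $0<\xi<1$ there are $d=\poly(L/\xi)$ maps $h_1,\dots,h_d:[n]\to[q]$, computable in time $\poly(L/\xi)$, with $q\le d^2k^{1+\eta}$ and
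\begin{equation}\label{eq:expand}
\sum_{r=1}^d\bigl(|J|-|h_r(J)|\bigr)\le\xi d|J|\qquad\text{for all $J\subseteq[n]$ with }|J|\le k.
\end{equation}
The proof of the first lemma is the usual decomposition into blocks~\cite{bgiks}.

\begin{lemma}\label{lem:spread}
For $f\ge1$ and $0<\rho\le1$ there is a list $\mathcal H(f,\rho)$ of $\poly(L/\rho)$ maps $[n]\to[q]$, computable in time $\poly(L/\rho)$, with $q\le\min(n,f^{1+\eta}\poly(L/\rho))$ and the following property. For every $v\in[0,1]^n$ with $\sum_jv_j\le f$, all but at most $\rho f$ indices $j$ satisfy
\begin{equation}\label{eq:quiet}
\sum_{j'\ne j:\,h(j')=h(j)}v_{j'}<1
\end{equation}
for more than three quarters of the maps $h$. We call the other indices \emph{exceptional}.
\end{lemma}
\begin{proof}
Let $m=2\lceil f\rceil$, so that $f<m\le4f$. Take the maps above with $k=2m$ and $\xi=\rho/96$. If $k>n$ or $q>n$, take the identity alone, for which the claim is trivial.

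Let $J$ be a set of at most $m$ exceptional indices. At least $d|J|/4$ pairs $(j,h)$ with $j\in J$ violate~\eqref{eq:quiet}. By~\eqref{eq:expand}, there are at most $2\xi dm$ pairs in which $j$ collides with another member of $J$.

Sort the indices outside $J$ by decreasing $v_j$ and cut them into consecutive blocks $J_1,J_2,\dots$ of size $m$, the last one possibly smaller. By~\eqref{eq:expand} for $J\cup J_a$, at most $2\xi dm$ pairs $(j',h)$ with $j'\in J_a$ have $h(j')\in h(J)$. For $a\ge2$, every value in $J_a$ is at most the average value in $J_{a-1}$. So the sum of $v_{j'}$ over all these pairs, for all $a$, is at most $2\xi dm(1+f/m)\le4\xi dm$. Each violating pair without a collision inside $J$ accounts for at least $1$ of this sum, and different such pairs use disjoint terms.

It follows that $d|J|/4\le6\xi dm$, so $|J|\le24\xi m\le\rho f<m$. In particular there is no set of $m$ exceptional indices, and we may take $J$ to be the set of all of them.
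\end{proof}

For $\theta>0$, the \emph{load} of an entry of $R$ is $u_{ij}=\min(1,|R_{ij}|/\theta)$. The next lemma recovers most of $R$ up to $O(\theta)$ without knowing $\theta$.

\begin{lemma}\label{lem:weak}
Let $K$ be a power of two and $0<\rho\le1$. There is an explicit list of $\poly(L/\rho)$ pairs $(h,g)$, whose tables have both sides at most $n$ and size at most $K^{1+\eta}\poly(L/\rho)$, with the following property. From these tables of a real matrix $R$ one can compute a matrix $X$ such that, for every $\theta>0$ for which the total load is at most $K$, fewer than $\rho K$ entries have $|R_{ij}-X_{ij}|>9\theta$. The computation takes time $n^2\poly(L/\rho)$ and additional space $O(n+KL)+\poly(L/\rho)$.
\end{lemma}
\begin{proof}
Let $\delta=\rho/(32(L+2))$, so that $8\delta\le1/2$. The \emph{scales} are the powers of two $s$ with $1\le s\le\min(n,K)$. There are at most $L+1$ of them. For each scale we use all pairs $(h,g)$ with
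\[
h\in\mathcal H_s:=\mathcal H\bigl(K/(\delta s),\,\delta^2\bigr),\qquad
g\in\mathcal G_s:=\mathcal H\bigl(2s/\delta,\,\delta^2/2\bigr).
\]
The two first arguments have product $2K/\delta^2$, which gives the bound on the size of a table. The estimate of $R_{ij}$ at scale $s$ is
\[
R^s_{ij}=\median_{h\in\mathcal H_s}\ \median_{g\in\mathcal G_s}\ T_{h,g}(R)_{h(i),g(j)}.
\]
Figure~\ref{fig:decode} gives the decoder. Since at most $3K/s$ rows are selected at scale $s$,
\begin{equation}\label{eq:si}
\textstyle\sum_is_i\le3K(L+1).
\end{equation}
Computing the estimates one row at a time therefore gives the claimed time and space.

\begin{figure}[t]
\textbf{function} \textsc{Decode}
\begin{algorithmic}[1]
\FOR{each scale $s$}
\STATE let the \emph{score} of row $i$ be the $s$th largest of the numbers $|R^s_{ij}|$, $j\in[n]$
\STATE \emph{select} the $\min(n,3K/s)$ rows with the highest scores
\ENDFOR
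\STATE $X:=0$
\FOR{each row $i$}
\STATE $s_i:=$ the largest scale at which row $i$ was selected, or $0$ if there is none
\IF{$s_i>0$}
\STATE set $X_{ij}:=R^{s_i}_{ij}$ for the $\min(n,4s_i)$ columns $j$ with the largest $|R^{s_i}_{ij}|$
\ENDIF
\ENDFOR
\STATE return $X$
\end{algorithmic}
\caption{The decoder of Lemma~\ref{lem:weak}. Ties are broken arbitrarily.}\label{fig:decode}
\end{figure}

Fix $\theta$, and let $w_i=\sum_ju_{ij}$ be the load of row $i$. Apply Lemma~\ref{lem:spread} to $\mathcal H_s$ and the vector with coordinates $\min(1,w_i/(\delta s))$. At most $\delta K/s$ rows are exceptional at scale $s$. Call row $i$ \emph{good at scale $s$} if it is not exceptional and $w_i\le s/\delta$. Call an estimate \emph{accurate} if $|R^s_{ij}-R_{ij}|\le2\theta$.

\smallskip\noindent\emph{Step 1. A row that is good at scale $s$ has at most $8\delta s$ inaccurate estimates at that scale.}
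Let $i$ be the row. For more than three quarters of the maps $h\in\mathcal H_s$, the rows $i'\ne i$ with $h(i')=h(i)$ have total load below $\delta s$. Fix such a map, and put
\[
v_j=\min\Bigl(1,\sum_{i':\,h(i')=h(i)}u_{i'j}\Bigr).
\]
Then $\sum_jv_j\le s/\delta+\delta s\le2s/\delta$. Say that $h$ \emph{spoils} column $j$ if $j$ is exceptional for $v$ and $\mathcal G_s$, or if the rows $i'\ne i$ with $h(i')=h(i)$ have total load at least $1$ in column $j$. Each condition holds for at most $\delta s$ columns.

Suppose $h$ does not spoil $j$. Then for more than three quarters of the maps $g$, the other entries in the cell of $(i,j)$ have total load below $1$ outside column $j$, and total load below $1$ inside it. None of these loads is truncated, so their absolute weights sum to less than $2\theta$. The inner median is then within $2\theta$ of $R_{ij}$.

Each of the maps $h$ under consideration spoils at most $2\delta s$ columns. Hence at most $8\delta s$ columns are spoiled by $|\mathcal H_s|/4$ or more of them. For every other column, more than half of the inner medians are within $2\theta$ of $R_{ij}$, and so is the outer median.

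\smallskip\noindent\emph{Step 2. Every row with score above $3\theta$ at scale $s$ is selected at that scale.}
If such a row is good, then by Step~1 it has at least $s-8\delta s\ge s/2$ entries with $|R_{ij}|>\theta$, so $w_i\ge s/2$. If it is not good, it is exceptional or has $w_i>s/\delta\ge s/2$. The number of such rows is therefore at most $2K/s+\delta K/s\le3K/s$.

\smallskip
Let $n_i$ be the number of entries in row $i$ with $|R_{ij}|>5\theta$. Let $t_i$ be the largest scale at which row $i$ is not good, or $0$ if there is none. If $t_i>0$, then $t_i<\delta w_i$ or the row is exceptional at scale $t_i$. Hence
\begin{equation}\label{eq:ti}
\textstyle\sum_it_i\le\delta K+(L+1)\delta K=(L+2)\delta K.
\end{equation}

\noindent\emph{Step 3. We have $n_i\le3\max(s_i,t_i)$.}
If $\max(s_i,t_i)$ is the largest scale, this follows from $n_i\le w_i\le\min(n,K)$. Otherwise let $s$ be the smallest scale above $\max(s_i,t_i)$. At that scale the row is good and not selected. By Step~2 at most $s-1$ of its estimates exceed $3\theta$ in absolute value, so Step~1 gives $n_i\le s-1+s/2$. If $s=1$, then $n_i=0$. If $s>1$, then $s=2\max(s_i,t_i)$, and the claim follows.

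\smallskip\noindent\emph{Step 4. Counting the entries with error above $9\theta$.}
Suppose first that $s_i>t_i$. Then row $i$ is good at scale $s_i$, and $n_i\le3s_i$. At most $n_i+8\delta s_i\le4s_i$ of its estimates at this scale exceed $7\theta$ in absolute value, so all of these are copied to $X$. An accurate estimate thus leaves an error of at most $2\theta$ if it is copied, and of at most $9\theta$ if it is not. The row contributes at most $8\delta s_i$ entries.

If $s_i\le t_i$, the row contributes at most $4s_i+n_i\le7t_i$ entries. By~\eqref{eq:si} and~\eqref{eq:ti}, the total over all rows is at most
\[
24\delta K(L+1)+7\delta K(L+2)<\rho K.\qedhere
\]
\end{proof}

Subtracting the largest estimates halves the number of heavy entries and hardly increases the tail.

\begin{lemma}\label{lem:halve}
Let $k\ge1$ and $1/\zeta\ge4$ be powers of two. Apply Lemma~\ref{lem:weak} to $R$ with $K=2k/\zeta^2$ and $\rho=\zeta^2/4$. Let $X'$ consist of the $k/\zeta$ nonzero entries of $X$ with the largest absolute weights, or of all of them if there are fewer. Then for every $\tau>0$ with $\tau\ge\|R\|_{E^k1}$,
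\[
\|R-X'\|_{E^{\lfloor k/2\rfloor}1}\le(1+16\zeta)\tau.
\]
If $k=1$, then also $\|R-X'\|_{E\infty}\le7\zeta\tau$.
\end{lemma}
\begin{proof}
Let $H$ be the set of the $k$ heaviest entries of $R$. Put $m=k/\zeta$ and $\theta=\zeta^2\tau/k$. The total load is at most $k+\tau/\theta\le K$. So the set $Q$ of entries with $|R_{ij}-X_{ij}|>9\theta$ has fewer than $\rho K=k/2$ elements.

We claim that every entry not kept in $X'$ has $|X_{ij}|\le2\tau/m+9\theta$. This is clear if $X'=X$. Otherwise $m$ entries were kept, and at least $m-2k\ge m/2$ of them lie outside $H\cup Q$. One of these has absolute weight at most $2\tau/m$ in $R$, and hence at most $2\tau/m+9\theta$ in $X$. The claim follows.

Now consider the entries outside $Q$. A kept entry has $|R_{ij}-X'_{ij}|\le9\theta\le7\zeta\tau/k$. Any other entry has
\[
|R_{ij}-X'_{ij}|=|R_{ij}|\le2\tau/m+18\theta=(2\zeta+18\zeta^2)\tau/k\le7\zeta\tau/k.
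\]
To the $1$-norm outside $Q$, the kept entries contribute at most $9m\theta=9\zeta\tau$, the other entries of $H$ at most $7\zeta\tau$, and the rest at most $\tau$. This proves the first bound. For $k=1$ the set $Q$ is empty, which proves the second.
\end{proof}

\begin{theorem}\label{thm:real}
Fix $\eta>0$. Let $A,B$ be real $n\times n$ matrices, $C=AB$, $1\le b\le n^2$, $1\le y\le n$ and $0<\varepsilon\le1$. A deterministic one-pass algorithm computes a matrix $\hC$ with $O(bL/\varepsilon)$ nonzero entries such that
\[
\|C-\hC\|_{E1}\le(1+\varepsilon)\|C\|_{E^b1}
\qquad\text{and}\qquad
\|C-\hC\|_{E\infty}\le\varepsilon\|C\|_{E^b1}.
\]
It uses time $\frac nyM(y,b^{1+\eta})\poly(L/\varepsilon)$ and space $O(ny)+b^{1+\eta}\poly(L/\varepsilon)$.
\end{theorem}
\begin{proof}
Let $\zeta$ be the largest power of $1/2$ that is at most $\varepsilon/(32(2L+1))$. Let $k$ run through the powers of two from $2^{\lceil\log b\rceil}$ down to $1$. There are at most $2L+1$ of them.

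During the pass we accumulate, for every $k$, the tables of $C$ needed in Lemma~\ref{lem:halve}. These are $\poly(L/\varepsilon)$ tables of size $b^{1+\eta}\poly(L/\varepsilon)$, with both sides at most $n$. For each batch we update them one at a time by a rectangular product. This takes the stated time and space.

After the pass set $\hC=0$. For each $k$ in turn, obtain the tables of $R=C-\hC$ by subtracting the entries of $\hC$ from the stored tables. Apply Lemma~\ref{lem:halve} and add $X'$ to $\hC$. The decoding takes time $(n^2+b^{1+\eta})\poly(L/\varepsilon)$, which is within the bound. In total $\sum_kk/\zeta=O(bL/\varepsilon)$ entries are added.

Let $\tau>\|C\|_{E^b1}$. By induction, after the $r$th round, with parameter $k$, we have
\[
\|C-\hC\|_{E^{\lfloor k/2\rfloor}1}\le(1+16\zeta)^r\tau\le e^{\varepsilon/2}\tau\le(1+\varepsilon)\tau.
\]
The last round has $k=1$. It gives $\|C-\hC\|_{E1}\le(1+\varepsilon)\tau$ and $\|C-\hC\|_{E\infty}\le14\zeta\tau\le\varepsilon\tau$. The algorithm does not depend on $\tau$, so we may let $\tau$ decrease to $\|C\|_{E^b1}$.
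\end{proof}

For constant $\varepsilon$, $b=n^{1+\beta}$ and $y=\lceil n^\sigma\rceil$, Lemma~\ref{lem:M} turns the time bound into the one of Corollary~\ref{cor:nonneg}, after rescaling $\eta$.

\begin{corollary}\label{cor:real}
Fix $\eta>0$ and write $\max(b,n)=n^{1+\beta}$. Suppose each of the $b$ heaviest entries of $C=AB$ has absolute weight above $\|C\|_{E^b1}$. Then a list of at most $b+1$ entries containing them can be computed deterministically in one pass, time $O(n^{2+\beta^2/4+\eta})$ and space $O(n)+\tO(b^{1+\eta})$. With a second pass, these entries and their exact weights are found in the same space and total time $O(n^{2+\eta}+nb)$. If $C$ has at most $b$ nonzero entries, the first pass alone computes $C$ exactly.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:real} with $\varepsilon=1/4$, $y=\lceil b/n\rceil$ and a sufficiently small constant in place of $\eta$. The bounds for the first pass follow from Lemma~\ref{lem:M} and~\eqref{eq:omega}. Let $\tau=\|C\|_{E^b1}$. If $\tau=0$, then $\hC=C$. Otherwise each of the $b$ heaviest entries has $|\hC_{ij}|>3\tau/4$. Any other entry with this property has $|C_{ij}|>\tau/2$, and there is at most one such entry. So the $b+1$ heaviest entries of $\hC$ form the list. The second pass evaluates them in time $O(n+b)$ per outer product.
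\end{proof}

\subsection{Zipfian distribution}

Suppose the $i$th largest absolute weight of $C$ is $c\,i^{-z}$ for a constant $z>1$. Then $\|C\|_{E^b1}=O(c\,b^{1-z})$. For a suitable $b=O(k^{z/(z-1)})$, Theorem~\ref{thm:real} estimates every entry within a third of the $k$th largest absolute weight. An entry whose estimate is as large as that of one of the $k$ heaviest entries then has rank at most $3^{1/z}k$. So the $3k$ heaviest entries of $\hC$ include the $k$ heaviest entries of $C$. This takes one pass and space $\tO(n+k^{z/(z-1)+\eta})$. Theorem~3 of~\cite{kutzkov}, run with two passes, needs space $\tO(n+k^{2z/(z-1)})$.

\subsection{Comparison to previous work}

Corollary~\ref{cor:real} has the hypothesis and the conclusion of Theorem~2 in~\cite{kutzkov}. It replaces $b^2$ by $b$ in the time and by $b^{1+\eta}$ in the space. For $b\le n^{1-\eta}$ the choice $y=1$ gives total time $\tO(n^2)$, so the factor $n^\eta$ is not needed there.

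Graia's measurements~\cite{graia} are fixed in advance and could also be accumulated in batches. The exactly sparse case of Corollary~\ref{cor:real} can be derived from his work in this way. Theorem~\ref{thm:real} adds the tolerance of an arbitrary tail. Compared with~\cite{bfn}, it is deterministic and needs one pass, but it measures the tail in the $1$-norm.

We have not improved the term $nb$ for the exact weights, and our lower bound does not cover it. Improving it means evaluating $b$ prescribed entries of an arbitrary product $UV$ faster. Indeed, let $J$ be the indicator matrix of these entries. Then $\lambda J+UV$ is a product with inner dimension $2n$, and for large $\lambda$ it satisfies the hypothesis of Corollary~\ref{cor:real}.

\section{A matching lower bound}

We show that an algorithm with about $ny/2$ cells must do essentially the work of a dense product for every $y$ pairs that it reads. Cutting a computation into segments is familiar from~\cite{hongkung}. Extracting the bilinear part of a computation goes back to Strassen~\cite{strassen}, and Chen~\cite{chen} applies it to algorithms that verify matrix products. Here a segment yields a bilinear algorithm only on a subspace of the inputs. The first lemma shows that this is enough.

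\begin{lemma}\label{lem:cover}
Let $y\le n$, and let $\mathcal U$ be a subspace of $\mathbb R^{n\times y}$ of dimension at least $ny/2$. If the map $(U,V)\mapsto UV$ on $\mathcal U\times\mathbb R^{y\times t}$ has rank at most $r$, then $\rk(n,y,t)\le(2L+1)r$.
\end{lemma}
\begin{proof}
Let $P$ and $Q$ be independent uniformly random signed permutation matrices of orders $n$ and $y$. Since $(PUQ)V=P(U(QV))$, multiplication has rank at most $r$ on $P\,\mathcal UQ\times\mathbb R^{y\times t}$ as well.

Let $\Pi$ be the orthogonal projection onto $P\,\mathcal UQ$, written as a matrix of order $ny$. The random signs make the expectation of each off-diagonal element zero. The random permutations make the expectations of the diagonal elements equal. Hence $\mathbb E\,\Pi=\frac{\dim\mathcal U}{ny}I$.

Let $\mathcal V$ be a subspace of codimension $c$, and let $\Pi'$ be the projection onto its orthogonal complement. The expected trace of $\Pi'\Pi$ is at least $c/2$. This matrix has operator norm at most $1$, so its trace is at most its rank. Its rank equals $\dim(\mathcal V+P\,\mathcal UQ)-\dim\mathcal V$. Thus adding a suitable copy $P\,\mathcal UQ$ to $\mathcal V$ at least halves the codimension.

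Since $ny\le2^{2L}$, some $2L+1$ copies span $\mathbb R^{n\times y}$. Every $U$ is then a sum of one matrix from each copy, and the summands can be chosen linearly in $U$. Multiplying each summand by $V$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $1\le t\le n$. Consider a one-pass algorithm on the real RAM that uses at most $S$ cells and $T$ steps and may toss coins. Suppose it outputs $AB$ with positive probability whenever $A$ and $B$ are nonnegative and $AB$ has at most $nt$ nonzero entries. Then
\[
T\ge\Bigl\lfloor\frac ny\Bigr\rfloor\frac{\rk(n,y,t)}{4L+2},
\qquad\text{where }y=\min(n,\lceil2S/n\rceil).
\]
\end{theorem}
\begin{proof}
Consider the inputs in which $A$ and the first $t$ columns of $B$ are positive and the rest of $B$ is zero. They form an open subset of $\mathbb R^{n^2+nt}$. The outcomes of the coins and comparisons determine the sequence of instructions and the contents of all integer cells. There are finitely many sequences of outcomes. One of them therefore occurs, with a correct output, on a set of inputs of positive measure.

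Fix this sequence and an input $(A_0,B_0)$ in that set. The run is now a straight-line program whose values are rational functions of the input, all defined at $(A_0,B_0)$. Its outputs agree with the entries of $AB$ on a set of positive measure, so they agree as rational functions.

Choose $\lfloor n/y\rfloor$ disjoint groups of $y$ consecutive pairs. The \emph{segment} of a group starts when its first pair becomes available. It ends when the pair after the group is requested, or at the end of the run if there is no such pair. Some segment has $T'\le T/\lfloor n/y\rfloor$ steps.

Add $\lambda U$ to the $y$ columns of $A_0$ in this group, and add $\mu V$ to the first $t$ positions of the corresponding rows of $B_0$. Here $U\in\mathbb R^{n\times y}$ and $V\in\mathbb R^{y\times t}$. Modulo $\lambda^2$ and $\mu^2$, each value $f$ of the program has a Taylor expansion
\[
f=f_0+\lambda f_1(U)+\mu f_2(V)+\lambda\mu f_{12}(U,V),
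\]
where $f_1,f_2$ are linear and $f_{12}$ is bilinear. For inputs and constants $f_{12}=0$. For the outputs, the forms $f_{12}$ are the entries of $UV$. The arithmetic operations give
\begin{align*}
f=g\pm h:&\qquad f_{12}=g_{12}\pm h_{12},\\
f=gh:&\qquad f_{12}=g_0h_{12}+h_0g_{12}+g_1h_2+h_1g_2,\\
f=g/h:&\qquad f_{12}=(g_{12}-f_0h_{12}-f_1h_2-h_1f_2)/h_0.
\end{align*}
In each case $f_1$ is a linear combination of $g_1$ and $h_1$.

Values computed before the segment do not depend on $U$ or $V$. Each step inside the segment introduces at most two products of a linear form in $U$ and a linear form in $V$. So all forms $f_{12}$ up to the end of the segment lie in the span of at most $2T'$ products. If $y=n$, the segment lasts until the end of the run, and $\rk(n,y,t)\le2T'$.

If $y<n$, let $\mathcal U$ be the common kernel of the forms $f_1$ of the at most $S$ reals in memory at the end of the segment. Then $\dim\mathcal U\ge ny-S\ge ny/2$. Every later value is computed from these reals, from constants and from unperturbed inputs. By induction its form $f_1$ vanishes on $\mathcal U$. Hence every product introduced after the segment vanishes for $U\in\mathcal U$. On $\mathcal U\times\mathbb R^{y\times t}$ the entries of $UV$ therefore lie in the span of the same $2T'$ products. Lemma~\ref{lem:cover} gives $\rk(n,y,t)\le(4L+2)T'$.
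\end{proof}

\begin{corollary}
Fix $0<\beta\le\sigma\le1$ and let $b=\lfloor n^{1+\beta}\rfloor$. Every one-pass algorithm on the real RAM that uses space $O(n^{1+\sigma})$ and meets the error guarantee of Theorem~\ref{thm:nonneg} or Theorem~\ref{thm:real} needs time
\[
\Omega\bigl(n^{1-\sigma+\omega(1,\sigma,\beta)}/\log n\bigr).
\]
This also holds for randomized algorithms that meet the guarantee with positive probability.
\end{corollary}
\begin{proof}
Let $t=\lfloor(b-1)/n\rfloor$, so that $2t\ge n^\beta$ for large $n$. If $C$ has at most $nt<b$ nonzero entries, either guarantee forces $\hC=C$. We may assume $S\ge n^{1+\sigma}$, so that $n^\sigma\le y=O(n^\sigma)$ in Theorem~\ref{thm:lower}. By the definition of $\omega$,
\[
2\rk(n,y,t)\ge\rk(n,y,2t)\ge n^{\omega(1,\sigma,\beta)}.\qedhere
\]
\end{proof}

The lower bound uses the fact that the error depends only on the tail of $C$. We do not know whether the weaker error $\|C\|_{E1}/b$ can be achieved faster for nonnegative inputs.

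\begin{thebibliography}{99}

\bibitem{abfk}
A. Abboud, K. Bringmann, N. Fischer, M. K\"unnemann.
The time complexity of fully sparse matrix multiplication.
\emph{SODA 2024}. arXiv:2309.06317.

\bibitem{mergeable}
P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, K. Yi.
Mergeable summaries.
\emph{ACM Trans. Database Syst.} 38(4), 2013.

\bibitem{avdbz}
A. Amanov, M. van den Berg, J. Zuiddam.
Multiplying matrices via polynomials: exposition and barriers.
arXiv:2610.30054, 2026.

\bibitem{bggw}
H. Bennett, K. Gajulapalli, A. Golovnev, E. Warton.
Output-sparse matrix multiplication using compressed sensing.
arXiv:2508.10250, 2025.

\bibitem{bgiks}
R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, M. J. Strauss.
Combining geometry and combinatorics: a unified approach to sparse signal recovery.
\emph{Allerton 2008}.

\bibitem{bics}
R. Berinde, P. Indyk, G. Cormode, M. J. Strauss.
Space-optimal heavy hitters with strong error bounds.
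\emph{ACM Trans. Database Syst.} 35(4), 2010.

\bibitem{bfn}
K. Bringmann, N. Fischer, V. Nakos.
Robustifying sparse matrix multiplication.
arXiv:2607.01427, 2026.

\bibitem{chanlew}
T. M. Chan, M. Lewenstein.
Clustered integer 3SUM via additive combinatorics.
\emph{STOC 2015}.

\bibitem{chen}
X. Chen.
Deterministic verification and computation of real matrix products have the same arithmetic exponent.
arXiv:2611.34814, 2026.

\bibitem{countmin}
G. Cormode, S. Muthukrishnan.
An improved data stream summary: the count-min sketch and its applications.
\emph{J. Algorithms} 55(1), 2005.

\bibitem{fkp}
N. Fischer, P. Kaliciak, A. Polak.
Deterministic 3SUM-hardness.
\emph{ITCS 2024}.

\bibitem{ganguly}
S. Ganguly.
Lower bounds on frequency estimation of data streams.
\emph{CSR 2008}.

\bibitem{graia}
O. Graia.
Optimal deterministic fully sparse matrix multiplication.
arXiv:2608.18496, 2026.

\bibitem{guv}
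V. Guruswami, C. Umans, S. Vadhan.
Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes.
\emph{J. ACM} 56(4), 2009.

\bibitem{hongkung}
J.-W. Hong, H. T. Kung.
I/O complexity: the red-blue pebble game.
\emph{STOC 1981}.

\bibitem{indykruzic}
P. Indyk, M. Ru\v zi\'c.
Near-optimal sparse recovery in the $L_1$ norm.
\emph{FOCS 2008}.

\bibitem{kunnemann}
M. K\"unnemann.
On nondeterministic derandomization of Freivalds' algorithm: consequences, avenues and algorithmic progress.
\emph{ESA 2018}.

\bibitem{kutzkov}
K. Kutzkov.
Deterministic algorithms for skewed matrix products.
\emph{STACS 2013}. Theorem numbers refer to arXiv:1209.4508.

\bibitem{lotti}
G. Lotti, F. Romani.
On the asymptotic complexity of rectangular matrix multiplication.
\emph{Theor. Comput. Sci.} 23, 1983.

\bibitem{misra}
J. Misra, D. Gries.
Finding repeated elements.
\emph{Sci. Comput. Program.} 2(2), 1982.

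\bibitem{naor}
J. Naor, M. Naor.
Small-bias probability spaces: efficient constructions and applications.
\emph{SIAM J. Comput.} 22(4), 1993.

\bibitem{openai}
OpenAI.
An upper bound of 9/4 for the matrix multiplication exponent.
Preprint, github.com/openai/math, 2026.

\bibitem{pagh}
R. Pagh.
Compressed matrix multiplication.
\emph{ITCS 2012}. arXiv:1108.1320.

\bibitem{poratstrauss}
E. Porat, M. J. Strauss.
Sublinear time, measurement-optimal, sparse recovery for all.
\emph{SODA 2012}.

\bibitem{strassen}
V. Strassen.
Vermeidung von Divisionen.
\emph{J. Reine Angew. Math.} 264, 1973.

\bibitem{uznanski}
P. Uzna\'nski.
Rectangular matrix multiplication from polynomial products.
arXiv:2610.10494, 2026.

\end{thebibliography}

\end{document}
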